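\documentclass[11pt,letterpaper,hidelinks]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\title{Asymptotically Optimal Learning for the\\ Online Selection of an Increasing Subsequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Samuels--Steele problem of selecting online a long increasing subsequence from $n$ i.i.d.\ observations, when their continuous distribution is unknown. For a known distribution, the optimal expected length is $\sqrt{2n}-\frac1{12}\log n+O(1)$. We first prove that for an unknown distribution the minimax value is
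$\sqrt{2n}-\frac13\log n+O(1)$.
This is also the optimum when only relative ranks are observed. With $m$ offline samples, the loss against the informed optimum is $\frac12\log\frac{m+n}{m+\sqrt n}+O(1)$, uniformly in $m$. We then determine how much structure removes this loss. On exponential-type parametric families, a plug-in dynamic-programming policy loses only $O(1)$ without any samples. For $s$-H\"older densities, the coefficient of $-\log n$ is exactly $\max\{\frac13-\frac s2,\frac1{12}\}$.
\end{abstract}

\section{Introduction}

The online increasing subsequence problem is a classical model of sequential selection \citep{SS81}. A decision-maker inspects $n$ independent observations from a continuous distribution and must accept or reject each one on arrival. The accepted values have to increase, and the aim is to accept as many as possible on average.

The problem is well understood when the distribution is known. \citet{SS81} showed that the optimum is asymptotic to $\sqrt{2n}$. A long line of work on the next term led to the expansion
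\begin{equation}\label{eq:known}
\sqrt{2n}-\tfrac1{12}\log n+O(1)
\end{equation}
\citep{Sek18,GS21}. If the observations are instead the entries of a random permutation of $\{1,\dots,n\}$, so that the set of future values is known, the optimum is $\sqrt{2n}+\frac16\log n+O(1)$ \citep{PS16}. The value of information in this problem is therefore measured by the coefficient of $\log n$.

The remaining standard information model is that of the secretary problem, in which the distribution is unknown or only relative ranks are observed. To our knowledge, its second-order term has not been determined. The difficulty is local. A good policy accepts an observation only if it falls in a window of probability about $\sqrt{2/n}$ above the last accepted value. This window moves after every selection, so a learner faces about $\sqrt{2n}$ different problems of estimating a small probability.

A related difficulty was recently overcome for prophet inequalities. \citet{KGP26} estimate the parameter of an exponential-type family from a short initial segment and insert the estimate into the dynamic-programming (DP) thresholds. This locates events far rarer than any seen during exploration, and it matches the informed optimum asymptotically. They also prove that, for heavy tails, no rule based on ranks can do so.

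Their separation suggests the following question for subsequence selection: \emph{What exactly does it cost not to know the distribution, and how much structure does a plug-in DP policy need to avoid this cost?} We answer both parts.

\begin{itemize}
\item \textbf{Reduction to estimation.} The shortfall of a policy from \eqref{eq:known} is governed by the squared errors of its acceptance probabilities. We prove upper and lower bounds of this form with the same leading constant (Theorem~\ref{thm:reduction}).

\item \textbf{The optimum for an unknown distribution.} We find the minimax expected length up to an absolute additive constant, for every number of offline samples (Theorem~\ref{thm:main}). Without samples it is $\sqrt{2n}-\frac13\log n+O(1)$. An explicit rule attains it.

\item \textbf{Sharp guarantees under structure.} On the parametric families of \citet{KGP26}, estimating and plugging in recovers \eqref{eq:known} (Theorem~\ref{thm:param}). On $s$-H\"older densities, the coefficient of $-\log n$ falls linearly from $\frac13$ to $\frac1{12}$ as $s$ increases from $0$ to $\frac12$ (Theorem~\ref{thm:holder}).
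\end{itemize}

\section{Related Work}

\paragraph{Selection from a known distribution.}
The upper bound $\sqrt{2n}$ holds for every $n$ \citep{BR91,Gne99}, and our Lemma~\ref{lem:typical} is a stability version of it. \citet{BD01} obtained a logarithmic error term for Poisson arrivals, and \citet{ANS15} did so for fixed $n$. \citet{AWX18} showed that the explicit window \eqref{eq:w} below is optimal up to $O(\log n)$. The coefficient $\frac1{12}$ is due to \citet{Sek18} for fixed $n$ and to \citet{GS21} for Poisson arrivals. We use their approximate solution of the optimality equation and rederive what we need about it.

\paragraph{Rank-based selection and unknown distributions.}
Rules based on relative ranks are central to secretary problems \citep{CMRS64}, and \citet{GZ22} use them to stop a sequence with an unknown distribution. Ramsey's theorem often shows that numerical values are useless in the worst case. This method comes from \citet{MSM85} and was applied to prophet inequalities by \citet{CDFS22}. Our Lemma~\ref{lem:ramsey} adapts it.

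\paragraph{Plug-in dynamic programming.}
From \citet{KGP26} we take the design of estimating the model and plugging it into the DP thresholds, and the comparison with rank-based rules. Their analysis of Pareto rewards shows that the loss is quadratic in the threshold error. We prove a two-sided form of this principle for a problem with many selections, so that it also yields impossibility results. Writing the loss as a sum of one-step Bellman gaps is a standard device; see, for example, \citet{VB21}.

\section{Problem Statement}

Let $F$ be a continuous distribution function. The decision-maker knows $n$ and receives $m\ge0$ offline samples, which cannot be selected. She then observes $X_1,\dots,X_n$ in order. All $m+n$ values are i.i.d.\ with law $F$. Let $M_t$ be the last value accepted before time $t$, with $M_t=-\infty$ if there is none. A \emph{policy} decides at time $t$ whether to accept $X_t$, using the values seen so far and an independent random seed. It may accept only if $X_t>M_t$.

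\begin{definition}[Distribution classes]\label{def:classes}
We write $\mathcal C$ for the class of all continuous distributions. Given a known continuous increasing bijection $\phi:[x_0,x_F)\to[0,\infty)$, the exponential-type family $\mathcal E_\phi$ consists of the distributions $F_\theta(x)=1-e^{-\theta\phi(x)}$ with $\theta>0$. For $s\in(0,1]$, the H\"older class $\mathcal H_s$ consists of the distributions on $[0,1]$ with a density $p$ such that
\[
\tfrac12\le p\le2,\qquad |p(x)-p(x')|\le|x-x'|^s .
\]
\end{definition}

\paragraph{Online selection objective.}
Let $L$ be the number of accepted observations. The minimax value of a class $\mathcal F$ and the full-information benchmark are
\[
V_{n,m}(\mathcal F):=\sup_{\text{policies}}\ \inf_{F\in\mathcal F}\E_F[L],
\qquad
B_n:=\sqrt{2n}-\tfrac1{12}\log n .
\]
Logarithms are natural, and $|A|$ is the Lebesgue measure of $A$. The positive constants $c,C$ may change from line to line. They and the $O(\cdot)$ terms are absolute, except in the results on $\mathcal H_s$.

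\section{Preliminary Results}

This section reduces selection to estimation, and then reduces the class $\mathcal C$ to rank-based policies.

\subsection{Reduction to Estimation}

Fix $F$ and a policy. We describe the state at time $t$ by
\[
Y_t:=1-F(M_t),\qquad r_t:=n-t,\qquad z_t:=r_tY_t,\qquad \varepsilon_t:=(1+z_t)^{-1/4}.
\]
Let $A_t\subseteq(0,Y_t]$ be the set of $x$ such that, given the past and the seed, the policy would accept $X_t=F^{-1}(1-Y_t+x)$. Then $q_t:=|A_t|$ is the conditional probability of acceptance. A \emph{window policy} is one with $A_t=(0,q_t]$, up to null sets, for all $t$.

The full-information DP is solved approximately by the window of probability
\begin{equation}\label{eq:w}
w_t:=\min\bigl\{Y_t,\sqrt{2Y_t/r_t}\bigr\},\qquad w_n:=Y_n .
\end{equation}
We measure the error of a policy at time $t$ by
\[
e_t:=\frac1{w_t}\int_{A_t\triangle(0,w_t]}|x-w_t|\,dx .
\]
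If the parts of this symmetric difference above and below $w_t$ have measures $D_1$ and $D_2$, then $e_t\ge(D_1^2+D_2^2)/(2w_t)$ and $q_t-w_t=D_1-D_2$. Hence
\begin{equation}\label{eq:e}
e_t\ge\frac{(q_t-w_t)^2}{2w_t},
\qquad
e_t\ge\frac{|A_t\triangle(0,w_t]|^2}{4w_t}.
\end{equation}
For window policies the first inequality is an equality, and $e_t\le\sqrt n$. The next theorem is proved in Appendix~\ref{app:reduction}.

\begin{theorem}[Loss equals accumulated error]\label{thm:reduction}
For every continuous $F$ and every policy,
\begin{equation}\label{eq:upper}
\E[L]\le B_n+C-\sum_{t=1}^n\E\bigl[(1-C\varepsilon_t)^+e_t\bigr].
\end{equation}
For every window policy,
\begin{equation}\label{eq:lower}
\E[L]\ge B_n-C-\sum_{t=1}^n\E\Bigl[\Bigl(1+C\varepsilon_t+C\frac{q_t}{Y_t}\Bigr)e_t\Bigr].
\end{equation}
\end{theorem}

The weights in \eqref{eq:lower} are bounded, since $\varepsilon_t\le1$ and $q_t\le Y_t$. Taking $A_t=(0,w_t]$ recovers \eqref{eq:known}. The following lemma, proved in Appendix~\ref{app:typical}, shows that a good policy keeps $\varepsilon_t$ small during the first half of the horizon.

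\begin{lemma}\label{lem:typical}
If $\E[L]\ge\sqrt{2n}-n^{1/4}$, then $\P(Y_t<1/4)\le Cn^{-1/4}$ for all $t\le n/2$.
\end{lemma}

\subsection{Rank-Based Policies}

A policy is \emph{rank-based} if it uses only its seed and the relative order of the values seen so far, including the samples. Its expected length is the same for all $F\in\mathcal C$. Let $R_{n,m}$ be the optimal expected length among such policies. Appendix~\ref{app:ramsey} proves the following.

\begin{lemma}\label{lem:ramsey}
For all $n\ge1$ and $m\ge0$, we have $V_{n,m}(\mathcal C)=R_{n,m}$.
\end{lemma}

\section{Optimal Expected Length for an Unknown Distribution}

Before time $t$, the earlier values cut the line into $a=m+t$ intervals, which we call \emph{gaps}. Suppose that $g$ of them lie above $M_t$. Estimating the probability of each gap by $1/a$ and plugging this into \eqref{eq:w} gives a window of $\sqrt{2ag/r_t}$ gaps. This is Algorithm~\ref{alg:rank}.

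\begin{algorithm}[ht]
\caption{Rank-based plug-in DP}\label{alg:rank}
\begin{algorithmic}[1]
\State $M\gets-\infty$
\For{$t=1$ to $n$}
\State $a\gets m+t$; \quad $g\gets1+\#\{\text{earlier values, samples included, above }M\}$
\State observe $X_t$; \quad $d\gets1+\#\{\text{earlier values, samples included, in }(M,X_t)\}$
\If{$X_t>M$ and $d^2(n-t)\le2ag$}
\State accept $X_t$ and set $M\gets X_t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Our main theorem shows that this rule is minimax up to an additive constant. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[Optimal length for an unknown distribution]\label{thm:main}
Uniformly in $n\ge1$ and $m\ge0$,
\[
V_{n,m}(\mathcal C)=R_{n,m}=\sqrt{2n}-\frac1{12}\log n-\frac12\log\frac{m+n}{m+\sqrt n}+O(1).
\]
The expected length of Algorithm~\ref{alg:rank} has the same expansion. In particular,
\[
V_{n,0}(\mathcal C)=R_{n,0}=\sqrt{2n}-\frac13\log n+O(1).
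\]
\end{theorem}

The new term has a simple origin. A union of gaps with expected probability $w$ has a true probability whose variance is about $w/a$. By \eqref{eq:e}, this costs about $1/(2a)$ per step, whatever the value of $w$. The cost starts when the window first contains a whole gap, at $a\approx\sqrt n$, and accumulates until $a=m+n$.

\begin{corollary}[Sample complexity]
With $m=m(n)$ offline samples, the minimax loss against the informed optimum stays bounded if and only if $m=\Omega(n)$. Having $O(\sqrt n)$ samples improves the minimax value by only $O(1)$.
\end{corollary}

\begin{remark}[Three information models]
The coefficient of $\log n$ is $\frac16$ when the set of values is known, $-\frac1{12}$ when their distribution is known, and $-\frac13$ when nothing is known. Each step costs exactly $\frac14\log n+O(1)$.
\end{remark}

\section{Structured Classes: Exponential-Type Families and H\"older Densities}

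A rank-based policy without samples loses $\frac14\log n-O(1)$ on every distribution. We now show how much of this loss is avoided by using the observed values.

\subsection{Exponential-Type Families}

The class $\mathcal E_\phi$ covers the exponential, Pareto and bounded-support power families. Algorithm~\ref{alg:param} follows the design of \citet{KGP26}. Since Theorem~\ref{thm:reduction} controls errors of both signs, the estimate needs no confidence correction.

\begin{algorithm}[ht]
\caption{Parametric plug-in DP}\label{alg:param}
\begin{algorithmic}[1]
\Statex \textit{// Exploration}
\State reject the first $\ell=\lceil\sqrt n\,\rceil$ observations
\State $\widehat\theta\gets\ell/\sum_{i=1}^{\ell}\phi(X_i)$; \quad $h\gets0$
\Statex \textit{// Selection under the estimated model}
\For{$t=\ell+1$ to $n$}
\If{$\phi(X_t)>h$ and $\widehat\theta^{\,2}(\phi(X_t)-h)^2(n-t)\le2e^{\widehat\theta h}$}
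\State accept $X_t$ and set $h\gets\phi(X_t)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:param}
For every $\phi$ and every $\theta>0$, Algorithm~\ref{alg:param} satisfies $\E[L]\ge B_n-C$. Consequently,
\[
V_{n,0}(\mathcal E_\phi)=\sqrt{2n}-\frac1{12}\log n+O(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:param}. By Theorem~\ref{thm:main}, knowing the parametric form is worth as much as $\Theta(n)$ offline samples.

\subsection{H\"older Densities}

Smoothness also lets a policy predict the probability of a window from observations that fall outside it. For $s\le\frac12$, this is better than counting gaps until about time $n^{1/2+s}$. Our policy therefore plugs in a histogram at first and then switches to Algorithm~\ref{alg:rank}. Appendix~\ref{app:holder} gives the policy and a matching impossibility bound.

\begin{theorem}\label{thm:holder}
For every $s\in(0,1]$, as $n\to\infty$,
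\[
V_{n,0}(\mathcal H_s)=\sqrt{2n}-\Bigl(\max\Bigl\{\frac13-\frac s2,\ \frac1{12}\Bigr\}+o(1)\Bigr)\log n .
\]
\end{theorem}

Thus the informed coefficient $\frac1{12}$ is attainable on $\mathcal H_s$ if and only if $s\ge\frac12$.

\section{Conclusion}

We determined the cost of an unknown distribution in the online selection of an increasing subsequence. It is $\frac14\log n+O(1)$ in general and $O(1)$ on exponential-type families. Offline samples and H\"older smoothness interpolate between these cases with explicit constants.

\textbf{Limitations.}
We do not identify the constant terms, and the remainder in Theorem~\ref{thm:holder} is only $o(\log n)$. The policy for $\mathcal H_s$ uses the value of $s$, and all our policies use the horizon.

\begin{thebibliography}{99}

\bibitem[Arlotto et~al.(2015)]{ANS15}
A.~Arlotto, V.~V. Nguyen, and J.~M. Steele.
Optimal online selection of a monotone subsequence: a central limit theorem.
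\emph{Stochastic Processes and their Applications}, 125, 2015.

\bibitem[Arlotto et~al.(2018)]{AWX18}
A.~Arlotto, Y.~Wei, and X.~Xie.
An adaptive $O(\log n)$-optimal policy for the online selection of a monotone subsequence from a random sample.
\emph{Random Structures \& Algorithms}, 52, 2018.

\bibitem[Bruss and Delbaen(2001)]{BD01}
F.~T. Bruss and F.~Delbaen.
Optimal rules for the sequential selection of monotone subsequences of maximum expected length.
\emph{Stochastic Processes and their Applications}, 96, 2001.

\bibitem[Bruss and Robertson(1991)]{BR91}
F.~T. Bruss and J.~B. Robertson.
`Wald's lemma' for sums of order statistics of i.i.d.\ random variables.
\emph{Advances in Applied Probability}, 23, 1991.

\bibitem[Chow et~al.(1964)]{CMRS64}
Y.~S. Chow, S.~Moriguti, H.~Robbins, and S.~M. Samuels.
Optimal selection based on relative rank (the ``secretary problem'').
\emph{Israel Journal of Mathematics}, 2, 1964.

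\bibitem[Correa et~al.(2022)]{CDFS22}
J.~Correa, P.~D\"utting, F.~Fischer, and K.~Schewior.
Prophet inequalities for independent and identically distributed random variables from an unknown distribution.
\emph{Mathematics of Operations Research}, 47, 2022.

\bibitem[Gnedin(1999)]{Gne99}
A.~V. Gnedin.
Sequential selection of an increasing subsequence from a sample of random size.
\emph{Journal of Applied Probability}, 36, 1999.

\bibitem[Gnedin and Seksenbayev(2021)]{GS21}
A.~Gnedin and A.~Seksenbayev.
Asymptotics and renewal approximation in the online selection of increasing subsequence.
\emph{Bernoulli}, 27, 2021.

\bibitem[Goldenshluger and Zeevi(2022)]{GZ22}
A.~Goldenshluger and A.~Zeevi.
Optimal stopping of a random sequence with unknown distribution.
\emph{Mathematics of Operations Research}, 47, 2022.

\bibitem[Kim et~al.(2026)]{KGP26}
J.~Kim, A.~Grebennikova, and V.~Perchet.
Asymptotically optimal learning for parametric prophet inequalities.
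arXiv:2606.26893, 2026.

\bibitem[Moran et~al.(1985)]{MSM85}
S.~Moran, M.~Snir, and U.~Manber.
Applications of Ramsey's theorem to decision tree complexity.
\emph{Journal of the ACM}, 32, 1985.

\bibitem[Peng and Steele(2016)]{PS16}
P.~Peng and J.~M. Steele.
Sequential selection of a monotone subsequence from a random permutation.
\emph{Proceedings of the American Mathematical Society}, 144, 2016.

\bibitem[Samuels and Steele(1981)]{SS81}
S.~M. Samuels and J.~M. Steele.
Optimal sequential selection of a monotone sequence from a random sample.
\emph{The Annals of Probability}, 9, 1981.

\bibitem[Seksenbayev(2018)]{Sek18}
A.~Seksenbayev.
Refined asymptotics in the online selection of an increasing subsequence.
arXiv preprint, 2018.

\bibitem[Vera and Banerjee(2021)]{VB21}
A.~Vera and S.~Banerjee.
The Bayesian prophet: a low-regret framework for online decision making.
\emph{Management Science}, 67, 2021.

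\end{thebibliography}

\newpage
\appendix
\section{Appendix}

The statements with absolute constants are trivial for bounded $n$, so we assume that $n$ is large whenever convenient.

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

\paragraph{Step 1: A summable remainder.}
The intervals $[z_t,z_t+Y_t]$ have disjoint interiors, because $z_{t+1}+Y_{t+1}=r_tY_{t+1}\le z_t$. Their lengths are at most $1$. Hence, along every path of every policy,
\begin{equation}\label{eq:sum}
\sum_{t=1}^nY_t\varepsilon_t^5\le2^{5/4}\int_0^\infty(1+z)^{-5/4}\,dz\le10 .
\end{equation}

\paragraph{Step 2: An approximate DP value.}
For $z\ge0$ and $u\in[0,1]$, define
\[
f(z):=\sqrt{2(z+1)}-\sqrt2-\tfrac1{12}\log(z+1),
\]
\[
\psi_z(u):=1+f(z(1-u))-f(z),\qquad J(z):=\int_0^1\psi_z(u)^+\,du .
\]
The function $f$ is increasing and concave, with $f(0)=0$ and $f(n)=B_n+O(1)$. It satisfies $f'(z)\le(2z)^{-1/2}$ and $|f''(z)|\le(1+z)^{-3/2}$.

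Let $z\ge z_0$, where $z_0\ge32$ is a large constant, and put $b:=\sqrt{2/z}$. Then
\[
zf'(z)=\frac1b-\frac1{12}+O(b),\qquad -\frac{z^2}2f''(z)=\frac1{4b}+O(1),\qquad f'''(z)=O(z^{-5/2}).
\]
Taylor's theorem gives, uniformly for $0\le u\le2b$,
\[
\psi_z(u)=1-\frac ub+\frac u{12}-\frac{u^2}{4b}+O(b^2).
\]
By concavity, $-\psi_z'(u)\ge zf'(z)\ge(1-Cb)/b$ on $[0,1]$. So $\psi_z$ has a unique zero $u_*$, and $u_*=b+O(b^2)$ with $u_*\le\frac12$. Therefore
\[
J(z)=\int_0^b\psi_z(u)\,du+O(b^3)=\frac b2+\frac{b^2}{24}-\frac{b^2}{12}+O(b^3)
=\frac1{\sqrt{2z}}-\frac1{12z}+O(z^{-3/2}).
\]
Since $J$ and $f'$ are bounded,
\begin{equation}\label{eq:J}
|J(z)-f'(z)|\le C(1+z)^{-3/2}\qquad\text{for all }z\ge0 .
\end{equation}
We also have, for $z\ge z_0$ and all $u\in[0,1]$,
\begin{equation}\label{eq:psi}
(1-Cb)\frac{|u-u_*|}b\le|\psi_z(u)|\le(1+2u+2u_*)\frac{|u-u_*|}b .
\end{equation}
The left inequality is the bound on $\psi_z'$. For the right one, $f'(z)\le(2z)^{-1/2}$ gives
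\[
|\psi_z(u)|\le\sqrt{2z}\,\bigl|\sqrt{1-u}-\sqrt{1-u_*}\bigr|\le\frac{2|u-u_*|}{b(2-u-u_*)},
\]
and $u+u_*\le\frac32$.

\paragraph{Step 3: Telescoping.}
Let $I_t$ indicate acceptance at time $t$, and let $\Phi_t:=f((n-t+1)Y_t)$. Then $\Phi_1=f(n)$ and $\Phi_{n+1}=0$. If $X_t$ is accepted, write $Y_{t+1}=(1-u_t)Y_t$. In all cases,
\[
I_t+\Phi_{t+1}-\Phi_t=I_t\,\psi_{z_t}(u_t)-\bigl(f(z_t+Y_t)-f(z_t)\bigr).
\]
Put $\widetilde A_t:=\{x/Y_t:x\in A_t\}$ and
\[
\rho_t:=Y_t\Bigl(J(z_t)-\int_{\widetilde A_t}\psi_{z_t}(u)\,du\Bigr)\ge0 .
\]
By \eqref{eq:J} and the bound on $f''$, the conditional expectation of $I_t+\Phi_{t+1}-\Phi_t$ given the past and the seed is $-\rho_t+O(Y_t\varepsilon_t^5)$. Summing over $t$ and using \eqref{eq:sum},
\begin{equation}\label{eq:identity}
\E[L]=B_n-\sum_{t=1}^n\E[\rho_t]+O(1).
\end{equation}

\paragraph{Step 4: Comparing $\rho_t$ with $e_t$.}
We drop the index $t$. If $z<z_0$, then $0\le\rho\le CY\varepsilon^5$, and $(1-C\varepsilon)^+=0$ for a large enough $C$.

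Now let $z\ge z_0$. Put $\alpha:=|\widetilde A|=q/Y$ and
\[
Q(v):=\int_{\widetilde A\triangle(0,v]}|u-v|\,du=\int_{\widetilde A}u\,du-\alpha v+\frac{v^2}2 .
\]
Since $w=Yb$, we have $e=YQ(b)/b$, and $Q(b)\ge(\alpha-b)^2/2$ by \eqref{eq:e}. Moreover,
\[
Q(u_*)-Q(b)=(u_*-b)(b-\alpha)+\tfrac12(u_*-b)^2 .
\]
The inequality $2|xy|\le\sqrt b\,x^2+y^2/\sqrt b$ and the estimate $u_*-b=O(b^2)$ now give
\[
|Q(u_*)-Q(b)|\le\sqrt b\,Q(b)+Cb^{7/2}.
\]
We have $\rho=Y\int_{\widetilde A\triangle(0,u_*]}|\psi_z|$ and $\sqrt b\le C\varepsilon$. So the left side of \eqref{eq:psi} yields
\[
\rho\ge(1-C\varepsilon)^+e-CY\varepsilon^5 .
\]
For a window, $u\le\alpha+u_*$ on the symmetric difference, and the right side of \eqref{eq:psi} yields
\[
\rho\le(1+C\varepsilon+C\alpha)e+CY\varepsilon^5 .
\]
Inserting these bounds into \eqref{eq:identity} and using \eqref{eq:sum} proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:typical}}\label{app:typical}

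For any $\lambda>0$ determined by the past, the conditional expectation of $I_t-\lambda(Y_t-Y_{t+1})$ is $\int_{A_t}(1-\lambda x)\,dx\le1/(2\lambda)$. Let $h:=\lfloor n/2\rfloor$ and $Y:=Y_{h+1}$. Use $\lambda=\sqrt{n/2}$ for $t\le h$, and $\lambda=\sqrt{(n-h)/(2Y)}$ for $t>h$. This gives
\[
\E[L]\le\sqrt{\frac n2}\Bigl(1-\E[Y]+\frac hn\Bigr)+\E\sqrt{2(n-h)Y}
=\sqrt{2n}-\sqrt{\frac n2}\;\E\Bigl[\bigl(\sqrt Y-\sqrt{1-h/n}\bigr)^2\Bigr].
\]
On $\{Y<1/4\}$ the square is at least $(2^{-1/2}-\frac12)^2$. Hence $\P(Y<1/4)\le Cn^{-1/4}$. The lemma follows because $Y_t$ is nonincreasing. \qed

\subsection{Proof of Lemma~\ref{lem:ramsey}}\label{app:ramsey}

Clearly $V_{n,m}(\mathcal C)\ge R_{n,m}$. For the converse, fix a policy and let $N:=m+n$. Given a tuple $k=(k_1,\dots,k_N)$ of distinct positive integers, run the policy on the values $k_i+U_i$, where the $U_i$ are independent and uniform on $(0,1)$. Let $P_k$ be the law of its decision vector in $\{0,1\}^n$, and let $\sigma(k)$ be the order pattern of $k$.

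Fix $\eta>0$. Color each $N$-element set of positive integers by the list of the laws $P_k$ of its $N!$ orderings, with all probabilities rounded down to multiples of $\eta$. There are finitely many colors. By the infinite Ramsey theorem, there is an infinite set $S_\eta$ all of whose $N$-element subsets have the same color. So there are laws $P^\eta_\sigma$, supported on selections that are increasing for $\sigma$, with
\[
\|P_k-P^\eta_{\sigma(k)}\|_\infty\le\eta\qquad\text{for all tuples $k$ from }S_\eta .
\]
Let $(P^0_\sigma)_\sigma$ be a limit of these families along a sequence $\eta\to0$.

Suppose that $\sigma$ and $\sigma'$ induce the same order on the first $m+t$ positions. Choosing the first $m+t$ entries far apart in $S_\eta$, we find tuples with patterns $\sigma$ and $\sigma'$ that share these entries. The first $t$ decisions have the same law for the two tuples, and hence also under $P^0_\sigma$ and $P^0_{\sigma'}$. Drawing each decision from its conditional law given the earlier ones therefore realizes $(P^0_\sigma)_\sigma$ as a rank-based policy. Its expected length is at most $R_{n,m}$.

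Finally, let $F$ be uniform on a union of $H$ intervals $(k,k+1)$ with $k\in S_\eta$. As $H\to\infty$, the integer parts of the $N$ values are distinct with probability tending to $1$, and their pattern is then uniform. Letting $H\to\infty$ and then $\eta\to0$ gives $\inf_F\E_F[L]\le R_{n,m}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:ramsey}, it suffices to consider rank-based policies. Define
\[
\mathcal I:=\{t\le n/2:\ m+t\ge\sqrt n\},\qquad
H:=\sum_{t\in\mathcal I}\frac1{2(m+t)}=\frac12\log\frac{m+n}{m+\sqrt n}+O(1).
\]
Note that $H=O(\log n)$. We show that $R_{n,m}\le B_n-H+C$, and that Algorithm~\ref{alg:rank} achieves $B_n-H-C$.

\paragraph{Step 1: The conditional error of a union of gaps.}
Let $\mathcal R_t$ be generated by the seed and the relative order of the values before time $t$. Write $\E_t$ and $\P_t$ for conditioning on $\mathcal R_t$, and drop the index $t$ elsewhere. There are $a=m+t$ gaps, of which $g\ge1$ lie above $M_t$. A rank-based policy accepts on a union of $k$ of these $g$ gaps, chosen according to $\mathcal R_t$.

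Order statistics are independent of ranks. So, given $\mathcal R_t$, the probabilities of the gaps have the $\mathrm{Dirichlet}(1,\dots,1)$ law. It follows that
\[
Y\sim\mathrm{Beta}(g,a-g)\quad\text{and}\quad q/Y\sim\mathrm{Beta}(k,g-k)\quad\text{are conditionally independent},
\]
where a zero parameter gives the corresponding point mass. Put $y:=g/a=\E_t[Y]$. For $r\ge1$, put
\[
K:=\sqrt{2ag/r},\qquad \widetilde w:=\sqrt{2Y/r},\qquad
\widetilde e:=\frac{(q-\widetilde w)^2}{2\widetilde w}=\frac{q^2}{2\widetilde w}-q+\frac{\widetilde w}2\le\sqrt n .
\]
Let $\gamma:=\E_t\sqrt{Y/y}$. We have $\Var_t(Y/y)\le1/g$, and $\sqrt u\ge1+\frac12(u-1)-\frac12(u-1)^2$ for $u\ge0$. With Jensen's inequality, these give $1-\frac1{2g}\le\gamma\le1$. The Beta moments are
\[
\E_t[q]=\frac ka,\qquad \E_t[(q/Y)^2]=\frac{k(k+1)}{g(g+1)},\qquad \E_t[Y^{3/2}]=\gamma\sqrt y\;\frac{g+1/2}{a+1/2}.
\]
Hence
\[
a\,\E_t[\widetilde e]=\gamma\,\frac{a(g+1/2)}{(a+1/2)(g+1)}\cdot\frac{k(k+1)}{2K}-k+\gamma\,\frac K2 .
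\]
With $\vartheta:=1-2/g$, we conclude that
\begin{equation}\label{eq:moment}
\vartheta\Bigl(\frac{k(k+1)}{2K}+\frac K2\Bigr)-k\ \le\ a\,\E_t[\widetilde e]\ \le\ \frac{(K-k)^2+k}{2K}.
\end{equation}

\paragraph{Step 2: Regular steps.}
Call step $t$ \emph{regular} if $t\in\mathcal I$ and $y\ge1/8$. This event belongs to $\mathcal R_t$. At a regular step,
\begin{equation}\label{eq:regular}
g\ge\frac{\sqrt n}8,\qquad \frac Kg\le\sqrt{\frac{32}n},\qquad K\ge\frac a{2\sqrt n}.
\end{equation}
By the Chernoff bound,
\[
\P_t(Y<1/16)\le\P\bigl(\mathrm{Bin}(a-1,y/2)\ge g\bigr)\le e^{-g/6}\le e^{-c\sqrt n}.
\]
On $\{Y\ge1/16\}$ we have $w=\widetilde w$ and $\varepsilon\le Cn^{-1/4}$.

If $y<1/8$, Markov's inequality gives $\P_t(Y<1/4)\ge1/2$. So Lemma~\ref{lem:typical} shows that
\begin{equation}\label{eq:irregular}
\E[L]\ge\sqrt{2n}-n^{1/4}\quad\Longrightarrow\quad\P(\text{step $t$ is not regular})\le Cn^{-1/4}\ \text{ for all }t\in\mathcal I .
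\end{equation}

\paragraph{Step 3: The bound for all rank-based policies.}
We may assume $\E[L]\ge\sqrt{2n}-n^{1/4}$, since otherwise $\E[L]\le B_n-H$. For $g\ge4$, minimizing the left side of \eqref{eq:moment} over real $k$ gives
\[
a\,\E_t[\widetilde e]\ge\frac12-\frac K2\Bigl(\frac1\vartheta-\vartheta\Bigr)-\frac\vartheta{8K}\ge\frac12-\frac{4K}g-\frac1{8K}.
\]
By \eqref{eq:e} and Step 2, every regular step therefore satisfies
\[
\E_t\bigl[(1-C\varepsilon)^+e\bigr]\ge\frac{1-Cn^{-1/4}}{2a}-\frac{\sqrt n}{4a^2}-\sqrt n\,e^{-c\sqrt n}.
\]
The last two terms have a bounded sum over $\mathcal I$, and $n^{-1/4}H=O(1)$. Thus \eqref{eq:upper} and \eqref{eq:irregular} give $\E[L]\le B_n-H+C$.

\paragraph{Step 4: A bound for Algorithm~\ref{alg:rank} in every state.}
The algorithm is a window policy with $k=\min\{g,\lfloor K\rfloor\}$, and with $k=g$ when $r=0$. Call a step \emph{saturated} if $ry\le2$. For $r\ge1$ this is equivalent to $K\ge g$.

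At a saturated step $q=Y$, so $e\le Y\sqrt{rY/8}$. The formula for $\E_t[Y^{3/2}]$ gives $\E_t[e]\le y$. The size-biased law of $Y$ has mean $(g+1)/(a+1)\le2y$, so by Jensen's inequality
\[
\E_t[Y\varepsilon^5]\ge y\,(1+2ry)^{-5/4}\ge y/8 .
\]
By \eqref{eq:sum}, the saturated steps contribute at most $80$ to $\sum_t\E[e_t]$.

At any other step $k=\lfloor K\rfloor$. We have $e\le\widetilde e$, because $q\le Y$ and $(q-v)^2/(2v)$ increases in $v\ge q$. Also $(K-k)^2+k\le\min\{K,K^2\}$. So \eqref{eq:moment} gives
\begin{equation}\label{eq:global}
\E_t[e]\le\frac{\min\{1,K\}}{2a}\le\min\Bigl\{\frac1{2a},\frac1{\sqrt{2r}}\Bigr\}.
\end{equation}
Hence $\sum_t\E[e_t]=O(\log n)$. By \eqref{eq:lower}, the algorithm satisfies the hypothesis of \eqref{eq:irregular}.

\paragraph{Step 5: The sharp constant.}
We bound the sum in \eqref{eq:lower}, whose weights are bounded. The saturated steps contribute $O(1)$. By \eqref{eq:global}, so do the unsaturated steps with $t>n/2$ or $m+t<\sqrt n$. By \eqref{eq:global} and \eqref{eq:irregular}, the unsaturated steps in $\mathcal I$ that are not regular contribute $O(n^{-1/4}H)=O(1)$.

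At a regular step, \eqref{eq:regular} and the Chernoff bound give
\[
\P_t\bigl(q/Y>n^{-1/4}\bigr)=\P\bigl(\mathrm{Bin}(g-1,n^{-1/4})<k\bigr)\le e^{-cn^{1/4}}.
\]
Together with Step 2 and \eqref{eq:global}, this yields
\[
\E_t\Bigl[\Bigl(1+C\varepsilon+C\frac qY\Bigr)e\Bigr]\le\frac{1+Cn^{-1/4}}{2a}+C\sqrt n\,e^{-cn^{1/4}}.
\]
The regular steps thus contribute at most $H+O(1)$, and $\E[L]\ge B_n-H-C$. \qed

\subsection{Proof of Theorem~\ref{thm:param}}\label{app:param}

The upper bound on $V_{n,0}(\mathcal E_\phi)$ follows from \eqref{eq:upper}. Algorithm~\ref{alg:param} is a window policy, so by \eqref{eq:lower} it suffices to show that $\sum_t\E[e_t]=O(1)$.

During exploration $q_t=0$ and $e_t=w_t/2\le(2r_t)^{-1/2}$, which contributes $O(1)$ in total. If $z_t<2$, then $e_t\le Y_t/2\le CY_t\varepsilon_t^5$, and these steps contribute $O(1)$ by \eqref{eq:sum}.

Now let $t>\ell$ and $z_t\ge2$, and drop the index $t$. Put $\eta:=\widehat\theta/\theta$ and $b:=\sqrt{2/z}$. Since $Y=e^{-\theta h}$ and $\phi(X_t)$ is exponential with rate $\theta$,
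\[
w=Yb,\qquad q=Y(1-e^{-u}),\qquad u:=b\,\frac{Y^{(1-\eta)/2}}\eta .
\]
From $|1-e^{-u}-b|\le|u-b|+b^2/2$ we obtain
\[
e\le\sqrt{\frac{2Y}r}\Bigl(\frac{Y^{(1-\eta)/2}}\eta-1\Bigr)^2+\frac{Yb^3}4 .
\]
The last term is at most $CY\varepsilon^5$. If $|\eta-1|\le1/4$, the mean value theorem bounds the first term by
\[
C(\eta-1)^2\,r^{-1/2}\,Y^{1/4}\bigl(1+\log(1/Y)\bigr)^2\le C(\eta^{-1}-1)^2\,r^{-1/2}.
\]
The variable $\eta^{-1}$ is an average of $\ell$ standard exponential variables. So $\E[(\eta^{-1}-1)^2]=1/\ell$ and $\P(|\eta-1|>1/4)\le2e^{-c\ell}$. Using $e_t\le\sqrt n$ on the latter event,
\[
\sum_{t=1}^n\E[e_t]\le C+\frac C\ell\sum_{r=1}^nr^{-1/2}+2n^{3/2}e^{-c\ell}=O(1).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:holder}}\label{app:holder}

We have $\mathcal H_s\subseteq\mathcal H_{1/2}$ for $s\ge\frac12$, and $V_{n,0}(\mathcal H_s)\le B_n+C$ by \eqref{eq:upper}. So it suffices to give a policy for $s\le\frac12$ (Steps 1--3) and an impossibility bound for $s<\frac12$ (Steps 4--5). Here we set $M_t=0$ before the first acceptance.

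\paragraph{Step 1: A two-phase policy.}
Fix $\sigma$ with $s/(2s+1)<\sigma<s$. Constants may now depend on $s$ and $\sigma$. Put
\[
\omega:=\sqrt{2/n},\qquad \xi:=n^{\sigma-1/2},\qquad T_-:=n\xi/64,\qquad T_+:=\lceil64n\xi\rceil,\qquad h_t:=t^{-1/(2s+1)} .
\]
The choice of $\sigma$ ensures that $T_+=o(n)$ and that $\omega\le h_t\le\xi$ for $\sqrt n<t\le T_+$.

In the first phase, the policy rejects $X_t$ for $t\le\sqrt n$. For larger $t$, it divides $[0,\xi]$ into $\lceil\xi/h_t\rceil$ equal bins. It forms the histogram estimate $\widehat p_t$ of $p$ on these bins from $X_1,\dots,X_{t-1}$, clipped to $[\frac12,2]$. It accepts $X_t$ if
\[
M_t<X_t\le M_t+\omega/\widehat p_t(M_t).
\]
The phase ends at the first time $T$ with $M_{T+1}\ge\xi-2\omega$ or $T=T_+$. It selects only values below $\xi$, and it depends on the data only through the variables $\min\{X_t,\xi\}$.

Let $m'$ be the number of $X_1,\dots,X_T$ that exceed $\xi$, and let
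\[
n':=\bigl\lfloor(n-T)m'/T-\sqrt n\,(\log n)^{2/3}\bigr\rfloor .
\]
If $n'\ge1$, the second phase runs Algorithm~\ref{alg:rank} with horizon $n'$ on the later observations that exceed $\xi$. It uses the $m'$ earlier ones as samples. Let $L_1$ and $L_2$ be the numbers of selections in the two phases.

\paragraph{Step 2: The first phase.}
For $\sqrt n<t\le T$, the window has length in $[\omega/2,2\omega]$. Thus $q_t\le4\omega$, and $M_t$ increases by at least $\omega/4$ with conditional probability at least $\omega/8$. Reaching $\xi-2\omega$ requires at least $\xi/(4\omega)$ acceptances, and $4\xi/\omega$ such increases suffice. Chernoff bounds therefore give
\begin{equation}\label{eq:T}
\P(T_-\le T<T_+)\ge1-2e^{-cn^\sigma}.
\end{equation}

The histogram has bias at most $h_t^s$, and $(th_t)^{-1/2}=h_t^s$. By Bernstein's inequality and a union bound, with probability $1-O(n^{-2})$,
\[
\sup_{x\le\xi}|\widehat p_t(x)-p(x)|\le Ch_t^s\sqrt{\log n}\qquad\text{for all }\sqrt n<t\le T_+ .
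\]
On this event $|q_t/\omega-1|\le Ch_t^s\sqrt{\log n}$ for $\sqrt n<t\le T$, since $\omega\le h_t$. Because $\sigma<s$,
\[
D:=\E\sum_{t\le T}\frac{(q_t-\omega)^2}{2\omega}\le C+C\omega\,T_+^{1/(2s+1)}\log n=O(1).
\]

Let $U:=F(M_{T+1})$. At time $t\le T$, the increment of $F(M_t)$ has conditional mean $q_t^2/2$ and conditional second moment $q_t^3/3$. Summing the identity $q=\frac{q^2}{2\omega}+\frac\omega2-\frac{(q-\omega)^2}{2\omega}$ and using $\omega^2/2=1/n$, we get
\begin{equation}\label{eq:L1}
\E[L_1]=\frac1\omega\,\E\Bigl[U+\frac Tn\Bigr]-D .
\end{equation}
The stopped martingale $U-\sum_{t\le T}q_t^2/2$ has second moment at most $CT_+\omega^3$. By Cauchy--Schwarz, $\sum_{t\le T}(q_t^2-\omega^2)/2$ has second moment at most $CT_+\omega^3D$. Hence
\begin{equation}\label{eq:UT}
\frac1\omega\,\E\Bigl[\Bigl(U-\frac Tn\Bigr)^2\Bigr]\le CT_+\omega^2=o(1).
\end{equation}

\paragraph{Step 3: The second phase.}
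Let $\mathcal K$ be generated by $\min\{X_t,\xi\}$ for $t\le n$. Given $\mathcal K$, the observations above $\xi$ are i.i.d.\ from a continuous law. Their positions and the quantities $T,U,m',n'$ are $\mathcal K$-measurable.

Apply Bernstein's inequality to the numbers of observations below $\xi$ up to and after time $t$, for every $t\in[T_-,T_+]$. Since $F(\xi)\le2\xi$, this and \eqref{eq:T} give an event in $\mathcal K$ of probability $1-O(n^{-2})$ on which:
\begin{itemize}
\item $T_-\le T<T_+$, and hence $0\le F(\xi)-U\le4\omega$;
\item $m'/T=1-F(\xi)+O(\sqrt{\log n/n})$;
\item the number of observations above $\xi$ after time $T$ is $(n-T)(1-F(\xi))+O(\sqrt{n\log n})$.
\end{itemize}
On this event the second phase receives all $n'$ observations. Moreover, $m'\ge cn^{1/2+\sigma}$, $m'+n'\le n$, and $n'=(n-T)(1-U)-O(\sqrt n(\log n)^{2/3})$. Theorem~\ref{thm:main} gives
\[
\E[L_2\mid\mathcal K]\ge\sqrt{2(n-T)(1-U)}-\Bigl(\frac13-\frac\sigma2\Bigr)\log n-C(\log n)^{2/3}.
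\]
Since $U$ and $T/n$ are $o(1)$, the identity $2\sqrt{xy}=x+y-(\sqrt x-\sqrt y)^2$ shows that
\[
\sqrt{2(n-T)(1-U)}\ge\frac1\omega\Bigl(2-U-\frac Tn-\Bigl(U-\frac Tn\Bigr)^2\Bigr).
\]
The exceptional event costs $o(1)$. Adding \eqref{eq:L1} and using \eqref{eq:UT}, we obtain, uniformly over $\mathcal H_s$,
\[
\E[L]\ge\sqrt{2n}-\Bigl(\frac13-\frac\sigma2+o(1)\Bigr)\log n .
\]
Letting $\sigma\uparrow s$ proves the lower bound on $V_{n,0}(\mathcal H_s)$.

\paragraph{Step 4: A prior on smooth densities.}
Let $s<\frac12$, and put
\[
N:=\lceil\sqrt n\log n\rceil,\qquad \kappa:=\lceil N^{2s}\log^2n\rceil,\qquad \delta:=N^{-s}/4 .
\]
For $1\le j\le N$, let $\Lambda_j(x):=N\bigl(1-N\operatorname{dist}(x,j/N)\bigr)^+$, with distance taken modulo $1$. These are probability densities on $[0,1]$, and $\sum_j\Lambda_j=N$. Draw $\pi\sim\mathrm{Dirichlet}(\kappa,\dots,\kappa)$ and set $p:=\sum_j\pi_j\Lambda_j$.

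Let $G:=\{\max_j|N\pi_j-1|\le\delta\}$. Writing $\pi$ as normalized Gamma variables gives $\P(G^c)\le2Ne^{-c\log^2n}$. On $G$ we have $|p-1|\le\delta$ and
\[
|p(x)-p(x')|\le2\delta\min\{1,N|x-x'|\}\le|x-x'|^s,
\]
so the distribution belongs to $\mathcal H_s$.

Generate each observation by drawing a label $j$ from $\pi$ and then a value from $\Lambda_j$. Let $\mathcal G_t$ be generated by the seed and by the labels and values before time $t$. Given $\mathcal G_t$, the vector $\pi$ is Dirichlet with total parameter $a_t-1$, where $a_t:=N\kappa+t$. Let $\mu$ be its conditional mean. For $\mathcal G_t$-measurable coefficients $c_j$,
\begin{equation}\label{eq:dirichlet}
\Var\Bigl(\sum_jc_j\pi_j\Bigm|\mathcal G_t\Bigr)=\frac1{a_t}\Bigl(\sum_j\mu_jc_j^2-\Bigl(\sum_j\mu_jc_j\Bigr)^2\Bigr).
\end{equation}

Fix a policy. We may assume that its expected length is at least $\sqrt{2n}-n^{1/4}$ throughout $\mathcal H_s$. For $t\le n/2$, define the $\mathcal G_t$-measurable event
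\[
\Omega_t:=\bigl\{1-M_t\ge1/5\ \text{ and }\ \P(G^c\mid\mathcal G_t)\le n^{-10}\bigr\}.
\]
By Lemma~\ref{lem:typical} and Markov's inequality, $\P(\Omega_t)=1-o(1)$ uniformly in $t$. On $\Omega_t$ we have $|N\mu_j-1|\le2\delta$ for all $j$. On $\Omega_t\cap G$ we have $\varepsilon_t=o(1)$ and
\[
w_t=\sqrt{2Y_t/r_t}=(1+O(\delta))\,\overline w,\qquad\text{where }\ \overline w:=\sqrt{2(1-M_t)/r_t}\asymp n^{-1/2}.
\]

\paragraph{Step 5: The posterior error.}
Fix $\eta\in(0,1/4)$. We claim that on $\Omega_t$, uniformly in $t\le n/2$,
\begin{equation}\label{eq:claim}
\E[e_t\mathbf 1_G\mid\mathcal G_t]\ge\frac{1-2\eta-o(1)}{2a_t}.
\end{equation}
Let $S\subseteq(M_t,1]$ be the set of values that the policy would accept at time $t$, and let $I:=(M_t,M_t+\overline w]$. Both are determined by $\mathcal G_t$.

Suppose first that $|S\triangle I|\ge\eta\overline w$. On $G$ we then have $|A_t\triangle(0,w_t]|\ge\eta\overline w/2$. So $e_t\ge c\eta^2\overline w$ by \eqref{eq:e}, and \eqref{eq:claim} follows because $a_t\overline w\to\infty$.

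Suppose next that $|S\triangle I|<\eta\overline w$. Write $q_t=\sum_jc_j\pi_j$ with $c_j:=\int_S\Lambda_j\in[0,1]$. At least $N\overline w-3$ of the $\Lambda_j$ are supported in $I$. Over these indices, $\sum(1-c_j)\le N|I\setminus S|\le\eta N\overline w$. Since $c_j^2\ge1-2(1-c_j)$,
\[
\sum_jc_j^2\ge(1-2\eta)N\overline w-3,\qquad\text{while}\qquad\sum_jc_j=N|S|\le2N\overline w .
\]
As $N\overline w\to\infty$, formula \eqref{eq:dirichlet} gives
\[
\Var(q_t\mid\mathcal G_t)\ge(1-2\eta-o(1))\,\overline w/a_t .
\]
It also gives $\Var(Y_t\mid\mathcal G_t)\le1/a_t$. On $G$, both $Y_t$ and $\E[Y_t\mid\mathcal G_t]$ are at least $1/6$. Hence
\[
\Var(w_t\mid\mathcal G_t)\le\frac C{na_t}+n^{-10}=o(\overline w/a_t).
\]
By the triangle inequality for standard deviations, $\E[(q_t-w_t)^2\mid\mathcal G_t]\ge(1-2\eta-o(1))\,\overline w/a_t$. Restricting to $G$ changes this by at most $n^{-10}$. The first inequality in \eqref{eq:e} now proves \eqref{eq:claim}.

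Finally, average \eqref{eq:upper} over the prior conditioned on $G$. Since $N\kappa=n^{1/2+s+o(1)}$,
\begin{align*}
\inf_{F\in\mathcal H_s}\E_F[L]
&\le B_n+C-(1-2\eta-o(1))\sum_{t\le n/2}\frac1{2(N\kappa+t)}\\
&=B_n-(1-2\eta-o(1))\Bigl(\frac14-\frac s2\Bigr)\log n .
\end{align*}
The $o(1)$ terms do not depend on the policy. Letting $\eta\downarrow0$ completes the proof. \qed

\end{document}
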